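\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\cF}{{\cal F}}
\newcommand{\cD}{{\cal D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SA}{\mathrm{SA}}
\newcommand{\hd}{\hat d}
\newcommand{\hc}{\hat c}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Sherali--Adams Closes the Integrality Gap of\\Euclidean $k$-Means in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Euclidean $k$-Means asks for $k$ centers, anywhere in space, that minimize the total squared distance from $n$ given points to their nearest centers. The standard LP for this problem has integrality gap above $1.2157$ already in the plane [Grandoni et al., IPL'22].

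We prove that in every fixed dimension, and more generally for point sets of bounded doubling dimension, a constant number of Sherali--Adams rounds brings the gap down to $1+\eps$. The number of rounds does not depend on $n$ or $k$, and no extra center is used. It has to be at least exponential in the dimension.

It turns out that $k$-Means lies exactly at a threshold. The same result holds when distances are raised to any fixed power $z\geq 2$. For every $z\in[1,2)$, which includes $k$-Median, and for $k$-Means with prescribed centers, a constant gap survives $\Omega(n)$ rounds in the plane. In these cases we recover the factor $1+\eps$ with a constant number of extra centers.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An instance of Euclidean $k$-Means consists of a set $\cD$ of $n$ \emph{demands} in a Euclidean space and an integer $k\geq 1$. A solution is a set $S$ of at most $k$ \emph{centers} in that space, and its cost is $\sum_{j\in\cD}d^2(j,S)$, where $d(j,S)$ is the distance from $j$ to the nearest point of $S$. We also consider the cost $\sum_{j\in\cD}d^z(j,S)$ for a fixed \emph{exponent} $z\geq 1$. The case $z=1$ is $k$-Median.

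Much of the progress on this problem is based on one LP relaxation, which we recall in Section \ref{sec:prelim}. Ahmadian et al.~\cite{ANSW20} used it to obtain a $6.357$ approximation, and Grandoni et al.~\cite{GORSV22} sharpened their analysis to $6.12903$. The ratio has since dropped to $5.912$ \cite{CEMN22} and recently to $3+\ln 2+\eps$ \cite{ACC26}; see also \cite{BGH26}. In fixed dimension there are approximation schemes, based on local search \cite{CKM19,FRS19} or on dynamic programming \cite{CFS21,CKSS26}. The LP does not match them: an example made of two pentagons shows that its integrality gap in the plane is at least $\frac{16+\sqrt5}{15}$ \cite{GORSV22}.

The pentagon example is a small, local obstruction, of the kind that lift-and-project methods are designed to remove. This raises the question of whether every obstruction in the plane can be removed in this way. For problems with only local constraints, such as independent set in minor-free graphs, results of this type are known for the Sherali--Adams hierarchy \cite{MM09}. However, the bound on the number of centers is a global constraint, and a single such constraint can defeat the hierarchy: for Knapsack, a gap close to $2$ survives linearly many rounds \cite{KMN11}. We know of no earlier bound for the lifted $k$-Means LP, even in the plane, that improves on the constants valid in all dimensions.

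Our main result is a positive answer. Let $\SA_r$ be the value of the standard LP, over a finite nonempty set $\cF$ of candidate centers, after $r$ rounds of Sherali--Adams. We say that $\cD$ has \emph{doubling dimension} at most $\ell\geq 1$ if each of its subsets can be split into at most $2^\ell$ parts of at most half the diameter. Subsets of $\mathbb{R}^\ell$ have doubling dimension $O(\ell)$. Throughout, $O(\cdot)$ hides constants that depend only on $z$.

\begin{theorem}\label{thr:main}
Let $z\geq 2$, $\ell\geq 1$ and $\eps\in(0,\frac12]$. There is an integer
$$r=2^{O(\ell(\log \ell+\eps^{-2}\log(1/\eps)))}$$
with the following property. For every set $\cD$ of doubling dimension at most $\ell$ in a Euclidean space, every $k$ and every $\cF$, there are at most $k$ centers in that space whose cost is at most $(1+\eps)\SA_r$.
\end{theorem}

For $k$-Means one normally takes a polynomial-size set $\cF$ that contains a $(1+\eps)$-approximate solution \cite{DKKR03}, as is done in \cite{GORSV22}. For such $\cF$, the lifted LP has integrality gap at most $(1+\eps)^2$. It has polynomial size for fixed $\ell$ and $\eps$, and the geometry enters it only through the objective function. Theorem \ref{thr:main} concerns the strength of this relaxation, and does not give a faster algorithm than the known schemes.

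If a constant number of extra centers is allowed, we need neither $z\geq2$ nor the freedom to place centers anywhere.

\begin{theorem}\label{thr:additive}
Let $z\geq 1$, $\ell\geq 1$ and $\eps\in(0,\frac12]$. There is an integer $r$, bounded as in Theorem \ref{thr:main}, with the following property. For every set $\cD$ of doubling dimension at most $\ell$ in a metric space, every $k$ and every $\cF$, there are at most $k+r$ centers in $\cF$ whose cost is at most $(1+\eps)\SA_r$.
\end{theorem}

Without extra centers, both assumptions are necessary. In particular, the hierarchy separates planar $k$-Means from planar $k$-Median, although local search gives a PTAS for both.

\begin{theorem}\label{thr:plane}
Let $0\leq r<h$ be integers.
\begin{enumerate}
\item[(a)] For $z\in[1,2)$, there is a planar instance with $3h$ demands and a set $\cF_0$ of $4h$ points such that, for every $\cF\supseteq\cF_0$, any $k$ centers in the plane cost at least $(1-\frac rh)(\frac{2}{\sqrt3})^{2-z}\,\SA_r$.
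\item[(b)] For $z=2$, there is a planar instance with $4h$ demands and a set $\cF$ of $5h$ points such that any $k$ centers in $\cF$ cost at least $(1-\frac rh)\frac32\,\SA_r$.
\end{enumerate}
In both cases the optimum is positive.
\end{theorem}

Finally, for small fixed $\eps$, the exponent $O(\ell\log\ell)$ in Theorem \ref{thr:main} is optimal up to the logarithm.

\begin{theorem}\label{thr:dim}
There is a constant $c>0$ such that, for all large $\ell$, there are a $k$-Means instance in $\mathbb{R}^\ell$ and a finite set $\cF_0$ for which the following holds. For every $\cF\supseteq\cF_0$ and $r\leq 2^{c\ell}$, any $k$ centers in $\mathbb{R}^\ell$ cost more than $1.05\,\SA_r$.
\end{theorem}

Theorems \ref{thr:main} and \ref{thr:additive} are proved in Section \ref{sec:ub}, and Theorems \ref{thr:plane} and \ref{thr:dim} in Section \ref{sec:lb}. The exact gap of the unlifted LP remains open.

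\subsection{Preliminaries}
\label{sec:prelim}

The standard LP has a variable $y_i$ for opening $i\in\cF$ and a variable $x_{ij}$ for assigning $j\in\cD$ to $i$:
\begin{align*}
\min\ & \sum_{i\in\cF,j\in\cD}x_{ij}\cdot d^z(j,i) \\
s.t.\ & \sum_{i\in\cF}x_{ij}=1 & \forall j\in\cD\\
& \sum_{i\in\cF}y_i\leq k\\
& 0\leq x_{ij}\leq y_i\leq 1 & \forall j\in\cD,\ \forall i\in\cF
\end{align*}
Compared with \cite{GORSV22}, we write the assignment constraints as equalities and include $y_i\leq1$. This does not change the value of the LP.

A solution to $r$ rounds of Sherali--Adams \cite{SA90} is a linear functional $\pE$ on the polynomials of degree at most $r+1$ in these variables, where $v^2$ is identified with $v$ for each variable $v$. It must satisfy $\pE[1]=1$, and $\pE[Jg]\geq 0$ whenever $g\geq 0$ is a constraint and $J$ is a product of at most $r$ factors of the form $v$ or $1-v$. An equality counts as two inequalities. The value $\SA_r$ is the minimum of $\pE$ on the objective function.

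For $W\subseteq\cD$ with $|W|\leq r$ and an assignment $\sigma:W\to\cF$, let $J_\sigma=\prod_{j\in W}x_{\sigma(j)j}$. By the assignment constraints, the numbers $\pE[J_\sigma]$ form a probability distribution on the assignments of $W$, and the distributions for different sets $W$ have consistent marginals. We may therefore write $\Pr$ and $\E$ for anything that depends on at most $r$ of the values $\sigma(j)$. The objective value is $\sum_j\E[d^z(j,\sigma(j))]$.

We use the bound on the number of centers in the following form. Let $\omega$ be an assignment of $U\subseteq\cD$ with positive probability. For each $i\in\cF$, let $W_i\subseteq\cD$ satisfy $|U\cup W_i|\leq r$. Then
\begin{equation}\label{eq:budget}
\sum_{i\in\cF}\Pr[\,i\in\sigma(W_i)\mid\omega\,]\leq k.
\end{equation}
Indeed, $\pE[J_\omega y_i]$ is the sum of the nonnegative terms $\pE[J_\sigma y_i]$ over the extensions $\sigma$ of $\omega$ to $U\cup W_i$. If $\sigma(j)=i$ for some $j$, then $\pE[J_\sigma y_i]\geq\pE[J_\sigma x_{ij}]=\pE[J_\sigma]$. So \eqref{eq:budget} follows from $\sum_i\pE[J_\omega y_i]\leq k\,\pE[J_\omega]$.

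We also use Minkowski's inequality, and the following consequence of convexity for $\alpha,\beta\geq0$ and $\eps\in(0,1]$:
\begin{equation}\label{eq:tri}
(\alpha+\beta)^z\leq(1+\eps)^{z-1}\alpha^z+\kappa\beta^z,\qquad\text{where }\kappa:=(2/\eps)^{z-1}.
\end{equation}

\section{Rounding the Lifted LP}
\label{sec:ub}

In Section \ref{sec:pen} we cap the distance paid by each demand, and show that this barely changes the optimum. In Section \ref{sec:cells} we use the caps to split the instance into cells of bounded complexity. In Section \ref{sec:local} we extract from the lifted LP a distribution over solutions for each cell, which already gives Theorem \ref{thr:additive}. Choosing one solution per cell with at most $k$ centers in total is a knapsack problem. Section \ref{sec:merge} proves a geometric inequality, valid for $z\geq2$, that rules out the bad knapsack instances. Section \ref{sec:exact} then completes the proof of Theorem \ref{thr:main}.

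We prove both theorems with $1+O(\eps)$ in place of $1+\eps$, assuming that $\eps$ is smaller than a suitable constant depending on $z$. Rescaling $\eps$ gives the stated bounds. Let $N\geq3$ be the integer from Lemma \ref{lem:cells} below, which depends only on $\ell$ and $\eps$, and assume $r\geq N$.

For Theorem \ref{thr:main}, let $k'=k$ and call every point of the space \emph{admissible}. For Theorem \ref{thr:additive}, let $k'=k+N$ and call only the points of $\cF$ admissible. Let $\OPT_t$ be the minimum cost of at most $t$ admissible centers, and let $\OPT=\OPT_{k'}$. Fix a solution to the lifted LP of value $L=\SA_r$. We may assume $L<\OPT$, and our goal is to show that
\begin{equation}\label{eq:goal}
\OPT\leq L+O(\eps)\OPT.
\end{equation}

\subsection{Capping the Distances}
\label{sec:pen}

Let $m$ be the largest integer in $[0,k'-1]$ with $\OPT_{k'-m}\leq2^z\OPT$, and let
$$\lambda=\frac{\OPT}{m+1}.$$
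One can think of $\lambda$ as the price of a center.

Take an optimal solution and assign each demand to a nearest center. Let $T_0$ be the set of centers that serve some demand, and let $G_a$ be the cluster of $a\in T_0$. In the spirit of Mettu and Plaxton \cite{MP03}, define a radius $\rho_a$ by $|G_a|\rho_a^z=\lambda$ and scan $T_0$ by nondecreasing radius. We \emph{drop} $b$ if a previously kept center is within distance $\rho_b$ of it, and \emph{keep} it otherwise. The set $T$ of kept centers satisfies
\begin{equation}\label{eq:sep}
d(a,a')>\max\{\rho_a,\rho_{a'}\}\qquad\text{for distinct }a,a'\in T.
\end{equation}
Hence the open balls $B_a$ of radius $\rho_a/2$ around the centers $a\in T$ are disjoint.

Suppose that $u$ centers are dropped, and remove $u'=\min\{u,m+1\}$ of them from $T_0$. By Minkowski's inequality the remaining centers cost at most $(\OPT^{1/z}+(u'\lambda)^{1/z})^z\leq2^z\OPT$. The choice of $m$ gives $|T_0|-u'\geq k'-m$. Since $|T_0|\leq k'$, we get $u=u'\leq m$ and
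\begin{equation}\label{eq:Tsize}
|T|\geq k'-m\geq k-m.
\end{equation}

Let $K=\eps^{-1/z}$. For a point $x$, a set of centers $S$ (possibly empty) and $Q\subseteq\cD$, define
$$
p(x)=\min_{a\in T}\,(d(x,a)+K\rho_a),\qquad \hd(x,S)=\min\{d(x,S),p(x)\},\qquad \hc_Q(S)=\sum_{j\in Q}\hd^{\,z}(j,S).
$$
We call $p(x)$ the \emph{cap} of $x$. Both $p$ and $\hd(\cdot,S)$ are $1$-Lipschitz. The next lemma shows that it is enough to bound the capped cost. Its second half is a standard argument for deleting centers; compare \cite{JV01,CKM19}.

\begin{lemma}\label{lem:cap}
Every set $S$ of at most $k'$ admissible centers satisfies $\OPT\leq\hc_{\cD}(S)+10^z\eps\,\OPT$.
\end{lemma}
\begin{proof}
We may assume $\hc_\cD(S)\leq\OPT$. Let $T'=\{a\in T:\hd(a,S)\geq K\rho_a\}$. Then
$$
|T'|K^z\lambda\leq\sum_{a\in T}|G_a|\,\hd^{\,z}(a,S)\leq\sum_{a\in T}\sum_{j\in G_a}\big(d(j,a)+\hd(j,S)\big)^z\leq2^z\OPT,
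$$
so $|T'|\leq2^z\eps(m+1)$. Let $S'=S\cup T'$. Given a demand $j$, let $a$ attain the minimum in $p(j)$. Then $p(a)\geq p(j)-d(j,a)=K\rho_a$, so either $a\in T'$ or $d(a,S)<K\rho_a$. In both cases $d(j,S')\leq p(j)$. Thus the true cost of $S'$ is at most $\hc_\cD(S)$.

If $|S'|\leq k'$ we are done. Otherwise $|S'|=k'+t$ with $1\leq t\leq 2^z\eps(m+1)$. Let $S''$ be a set of at most $k'-m$ centers of cost at most $2^z\OPT$. For each center of $S''$, mark a nearest center of $S'$. At least $t+m\geq m+1$ centers of $S'$ stay unmarked. Every demand $j$ has a marked center within distance $2d(j,S'')+d(j,S')$, and the $z$-th powers of these bounds sum to at most $5^z\OPT$. Charge the term of $j$ to the center of $S'$ that serves $j$, and delete the $t$ unmarked centers of smallest charge. This leaves $k'$ centers and adds at most $\frac{t}{m+1}5^z\OPT\leq10^z\eps\,\OPT$ to the cost.
\end{proof}

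\subsection{Splitting into Cells}
\label{sec:cells}

For $j\in G_b$, let $e_j=d(j,b)$ if $b$ is kept, and $e_j=d(j,b)+\rho_b$ if $b$ is dropped. At most $m$ centers are dropped, so $\sum_je_j^z\leq2^z\OPT$. Call $j$ \emph{central} if $j\in G_a$ for some $a\in T$ and $d(j,a)<\rho_a/4$. We have
\begin{equation}\label{eq:p}
\tfrac34\rho_a\leq p(j)\leq\tfrac54K\rho_a\quad\text{if $j\in G_a$ is central},\qquad\quad p(j)\leq5Ke_j\quad\text{if $j$ is not central}.
\end{equation}
The lower bound follows from \eqref{eq:sep} and $K\geq1$. For the last bound, note that a non-central $j$ has some $a\in T$ with $d(j,a)\leq e_j$ and $\rho_a\leq4e_j$: either its own center, or the one that caused its center to be dropped.

A pair $(j,i)\in\cD\times\cF$ is \emph{useful} if $d(j,i)\leq(1-\eps)p(j)$. The next lemma is the only place where we use the dimension.

\begin{lemma}\label{lem:cells}
There are an integer $N=2^{O(\ell(\log\ell+\eps^{-2}\log(1/\eps)))}$, depending only on $\ell$ and $\eps$, and a random partition of $\cD$ into \emph{cells} with the following properties.
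\begin{enumerate}
\item[(i)] The central demands of each cluster lie in a single cell.
\item[(ii)] If $(j,i)$ and $(j',i)$ are useful, then $j$ and $j'$ lie in different cells with probability at most $\eps^2$.
\item[(iii)] Each cell can be split into at most $N$ \emph{buckets} so that $d(j,j')\leq\eps^2p(j)$ for all $j,j'$ in the same bucket. Each bucket consists either of non-central demands, or of central demands of one cluster.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the following known fact \cite{CKR04,GKL03}. For every $\Delta>0$, a finite set of doubling dimension at most $\ell$ has a random partition into parts of diameter at most $\Delta$ that separates any two points $u,v$ with probability at most $c_0\ell\,d(u,v)/\Delta$. Here $c_0$ is an absolute constant.

In each cluster that has central demands, choose one of them as the \emph{representative} of all of them. A non-central demand represents itself. If $u$ represents $j$, then $d(j,u)\leq\min\{p(j),p(u)\}$ by \eqref{eq:p}, so $p(j)$ and $p(u)$ are within a factor $2$.

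Let $\Gamma=(8/\eps)^{2/\eps^2}$ and let $\xi$ be uniform in $[0,1)$. Group the representatives $u$ by their \emph{level} $\lfloor\xi+\log_\Gamma p(u)\rfloor$. The caps in one level lie in an interval $[P,\Gamma P)$. Partition that level using the fact above with $\Delta=16c_0\ell\,\Gamma P/\eps^2$. Each demand joins the part of its representative. This defines the cells and gives (i).

If $(j,i)$ is useful, then $\eps p(j)\leq p(i)\leq2p(j)$. So in (ii) the caps of $j$ and $j'$ are within a factor $2/\eps$, and $d(j,j')\leq p(j)+p(j')$. Their representatives $u,u'$ therefore have caps within a factor $8/\eps$, and $d(u,u')\leq8\max\{p(u),p(u')\}$. They get different levels with probability at most $\eps^2/2$. If they get the same level, they are separated with probability at most $8c_0\ell\,\Gamma P/\Delta=\eps^2/2$.

A cell has diameter at most $\Delta+2\Gamma P$, and its demands have caps at least $P/2$. Split it into $(O(\ell\,\Gamma/\eps^4))^\ell$ pieces of diameter at most $\eps^2P/2$. Then split each piece into its central and its non-central demands. Central demands $j\in G_a$ and $j'\in G_{a'}$ with $a\neq a'$ lie in different pieces, because $d(j,j')>\rho_a/2>\eps^2p(j)$ by \eqref{eq:sep} and \eqref{eq:p}. This proves (iii).
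\end{proof}

\subsection{Local Solutions}
\label{sec:local}

\begin{lemma}\label{lem:local}
There are a partition of $\cD$ into cells $Q$, disjoint sets $\cF_Q\subseteq\cF$, and sets $W_Q\subseteq Q$ of size at most $N$, such that the random sets $S_Q=\sigma(W_Q)\cap\cF_Q$ satisfy
$$\sum_Q\E[\hc_Q(S_Q)]\leq L+O(\eps)\OPT.$$
\end{lemma}
\begin{proof}
We choose the cells first, and then the sets $W_Q$.

\paragraph{Choosing the cells.} Call $(j,i)$ \emph{close} if $j\in G_a$ is central and $d(j,i)<\rho_a/4$. A close pair is useful by \eqref{eq:p}. It also has $i\in B_a$, so all demands that are close to $i$ belong to the same cluster. Give each $i\in\cF$ an \emph{owner}: a demand that forms a close pair with $i$ if there is one, otherwise a demand that forms a useful pair with $i$, and otherwise any demand. Draw the cells from Lemma \ref{lem:cells}, and let $\cF_Q$ be the set of candidates whose owner lies in $Q$. For $j\in Q$ let
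$$\gamma(j,i)=\hd(j,\{i\}\cap\cF_Q).$$

If $(j,i)$ is not useful, then $\gamma(j,i)\leq p(j)\leq d(j,i)/(1-\eps)$. If it is close, then $i\in\cF_Q$ by (i), so $\gamma(j,i)\leq d(j,i)$. In the remaining case, $i\notin\cF_Q$ has probability at most $\eps^2$ by (ii), and $p(j)\leq5K\max\{e_j,d(j,i)\}$ by \eqref{eq:p}. Since $\eps^2K^z=\eps$, in all three cases the average of $\gamma^z(j,i)$ over the partition is at most $(1+O(\eps))d^z(j,i)+O(\eps)e_j^z$. We can therefore fix a partition with
\begin{equation}\label{eq:gamma}
\sum_{j\in\cD}\E[\gamma^z(j,\sigma(j))]\leq L+O(\eps)\OPT.
\end{equation}

\paragraph{Choosing the sets $W_Q$.} Let $W_Q$ contain one uniformly random demand $w$ from each bucket $Y$ of $Q$. For $j\in Y$ we have $\hd(j,S_Q)\leq\gamma(j,\sigma(w))$. We bound the right-hand side under the joint distribution of $\sigma(j)$ and $\sigma(w)$. If $\sigma(j)=\sigma(w)$, it equals $\gamma(j,\sigma(j))$. Otherwise it is at most $\gamma(w,\sigma(w))+\eps^2p(j)$, and we apply \eqref{eq:tri}. Let $\psi(j,w)=\Pr[\sigma(j)\neq\sigma(w)]$. We sum over $j,w\in Y$, and exchange the names of $j$ and $w$ in the terms containing $\gamma(w,\sigma(w))$. This gives
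\begin{equation}\label{eq:bucket}
\frac1{|Y|}\sum_{j,w\in Y}\E[\gamma^z(j,\sigma(w))]\leq(1+\eps)^{z-1}\sum_{j\in Y}\E[\gamma^z(j,\sigma(j))]+\kappa\eps^{2z}\Psi_Y,
\end{equation}
where $\Psi_Y=\frac1{|Y|}\sum_{j,w\in Y}\psi(j,w)\,p^z(j)$. Note that $\kappa\eps^{2z}K^z=O(\eps)$. We show below that $\sum_Y\Psi_Y=O(K^z)\OPT$. By \eqref{eq:gamma} and \eqref{eq:bucket}, the lemma then holds on average over the sets $W_Q$, and hence for some choice of them.

\paragraph{Bounding the disagreements.} By \eqref{eq:p}, the non-central buckets contribute at most $(5K)^z\sum_je_j^z=O(K^z)\OPT$.

For $a\in T$, let $q_a$ be the average of $\psi$ over $G_a\times G_a$. Since $r\geq3$, the function $\psi$ satisfies the triangle inequality. Thus $\frac1{|Y|}\sum_{j,w\in Y}\psi(j,w)\leq2\sum_{j\in Y}\psi(j,j_0)$ for every demand $j_0$. Sum this over the central buckets inside $G_a$ and average over $j_0\in G_a$. By \eqref{eq:p}, these buckets contribute at most $(\frac54K\rho_a)^z\cdot2|G_a|q_a=O(K^z)\lambda q_a$. It remains to prove that $\sum_{a\in T}q_a=O(m+1)$.

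For each $a\in T$, pick $j_a,j_a'\in G_a$ independently and uniformly, and let $o_a$ be the probability that $\sigma(j_a)\notin B_a$. The expected size of $\{\sigma(j_a),\sigma(j'_a)\}\cap B_a$ is at least $1+q_a-2o_a$. The balls are disjoint, so we can apply \eqref{eq:budget} with $U=\emptyset$, $W_i=\{j_a,j_a'\}$ for $i\in B_a$, and $W_i=\emptyset$ elsewhere. We obtain $\sum_{a\in T}(1+q_a-2o_a)\leq k$. By Markov's and Minkowski's inequalities,
$$
\sum_{a\in T}o_a\leq\frac{2^z}{\lambda}\sum_{a\in T}\sum_{j\in G_a}\E[d^z(a,\sigma(j))]\leq\frac{2^z}{\lambda}\big(\OPT^{1/z}+L^{1/z}\big)^z\leq4^z(m+1).
$$
Together with \eqref{eq:Tsize}, this gives $\sum_{a\in T}q_a\leq m+2\cdot4^z(m+1)$.
\end{proof}

No candidate belongs to two of the sets $\cF_Q$. So \eqref{eq:budget}, with $W_i=W_Q$ for $i\in\cF_Q$, gives
\begin{equation}\label{eq:count}
\sum_Q\E[\,|S_Q|\mid\omega\,]\leq k
\end{equation}
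for every assignment $\omega$ of at most $r-N$ demands that has positive probability.

Suppose that each cell has a finite list of \emph{options}, each with a size and a cost. The \emph{knapsack LP} chooses a distribution over the options of each cell, minimizing the total expected cost subject to total expected size at most $k$. Apart from nonnegativity, it has one constraint per cell and one more. In a basic optimal solution, therefore, every cell uses a single option, except for at most one cell that uses two.

\begin{proof}[Proof of Theorem \ref{thr:additive}]
Take $r=N$. Let the options of $Q$ be the possible values of $S_Q$, with size $|S_Q|\leq N$ and cost $\hc_Q(S_Q)$. By Lemma \ref{lem:local} and \eqref{eq:count}, the knapsack LP has value at most $L+O(\eps)\OPT$. Take a basic optimal solution, and give the exceptional cell the cheaper of its two options. The union $S\subseteq\cF$ of the chosen options has $|S|\leq k+N$ and $\hc_\cD(S)\leq L+O(\eps)\OPT$. Lemma \ref{lem:cap} gives \eqref{eq:goal}.
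\end{proof}

\subsection{Saving One Center at a Time}
\label{sec:merge}

For the rest of Section \ref{sec:ub} the space is Euclidean, $z\geq2$, and every point is admissible. The knapsack LP has a large gap when a cell can save several centers at a better rate than it can save one. We show that this essentially cannot happen.

\begin{lemma}\label{lem:ward}
Let $Z$ be a finite set of points with weights $\nu_u>0$, and let $\tau>0$. Suppose that $\nu_ud^z(u,x)+\nu_vd^z(v,x)\geq\tau$ for all distinct $u,v\in Z$ and all points $x$. Then $\sum_{u\in Z}\nu_ud^z(u,x)\geq(|Z|-1)\tau$ for all points $x$.
\end{lemma}

For $z=2$ this follows from the classical expression of the cost of a cluster through its pairwise distances, which also drives the analyses in \cite{ANSW20,GORSV22}. Indeed, the hypothesis says that $\nu_u\nu_vd^2(u,v)\geq\tau(\nu_u+\nu_v)$, and the best center for $Z$ costs $\sum_{\{u,v\}}\nu_u\nu_vd^2(u,v)/\sum_u\nu_u$. The general case needs a different argument.

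\begin{proof}
We may assume that $\tau=1$ and that $x$ is the origin. Let $t_u=\nu_u\|u\|^z$. We must show that $G:=\sum_u(1-t_u)\leq1$. Discarding points, we may assume that all $t_u<1$. We may also assume $|Z|\geq2$. Since $t_u+t_v\geq1$ for $u\neq v$, no point of $Z$ is the origin. Let $f_u=\sqrt{t_u}\,u/\|u\|$ and $g_u=\sqrt{1-t_u}$. We claim that
\begin{equation}\label{eq:obtuse}
\langle f_u,f_v\rangle\leq-g_ug_v\qquad\text{for }u\neq v.
\end{equation}
Let $e$ be a unit vector parallel to $u-v$, and let $x'$ be the projection of the origin onto the line through $u$ and $v$. Since $z\geq2$,
$$\nu_ud^z(u,x')=t_u\,\big|\langle u/\|u\|,e\rangle\big|^z\leq\langle f_u,e\rangle^2,$$
and similarly for $v$. Hence $\langle f_u,e\rangle^2+\langle f_v,e\rangle^2\geq1$, so the Gram matrix $M$ of $f_u,f_v$ has an eigenvalue at least $1$. The matrix $I-M$ has positive diagonal entries $g_u^2,g_v^2$ and is not positive definite. Its determinant is thus at most $0$, that is, $|\langle f_u,f_v\rangle|\geq g_ug_v>0$.

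In particular, the angle between $u$ and $v$ is not a right angle. It is not acute either. Otherwise, take two orthogonal vectors in a plane with the same norms and weights. They are farther apart than $u$ and $v$, so they also satisfy the hypothesis, which we have just shown to be impossible. This proves \eqref{eq:obtuse}. Finally,
$$
0\leq\Big\|\sum_ug_uf_u\Big\|^2\leq\sum_ug_u^2(1-g_u^2)-\sum_{u\neq v}g_u^2g_v^2=G-G^2,
$$
so $G\leq1$.
\end{proof}

\begin{lemma}\label{lem:minus}
Let $Q$ be a cell and $A$ a finite nonempty set of centers. There is a set $A^-$ of at most $|A|-1$ centers such that every set $A'$ with $s:=|A|-|A'|\geq1$ satisfies
$$s\cdot\hc_Q(A^-)\leq(1+O(\eps))\,\hc_Q(A')+O(s\kappa)\,\hc_Q(A).$$
\end{lemma}
\begin{proof}
Move each $j\in Q$ with $d(j,A)\leq p(j)$ to a nearest center of $A$, and let $\nu_u$ be the number of demands moved to $u$. For a set of centers $X$, let $H(X)=\sum_{u\in A}\nu_u\hd^{\,z}(u,X)$. The demands that are not moved already pay their caps under $A$. By \eqref{eq:tri},
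\begin{equation}\label{eq:move}
H(X)\leq(1+\eps)^{z-1}\hc_Q(X)+\kappa\,\hc_Q(A),\qquad \hc_Q(X)\leq(1+\eps)^{z-1}H(X)+\kappa\,\hc_Q(A).
\end{equation}
Consider two kinds of operations on $A$. We may delete a center $u$, at price $\nu_up^z(u)$. Or we may replace two centers $u,v$ by a point $x$, at price $\nu_ud^z(u,x)+\nu_vd^z(v,x)$. Let $\tau$ be the least price of an operation, and let $A^-$ be its result. Then $H(A^-)\leq\tau$.

We claim that $H(A')\geq s\tau$. We may assume $\tau>0$, so that all $\nu_u$ are positive. Each $u\in A$ with $\hd(u,A')=p(u)$ contributes at least $\tau$ to $H(A')$. Group the other points of $A$ by their nearest center in $A'$. There are at most $|A'|$ groups, and a group $Z$ contributes at least $(|Z|-1)\tau$ by Lemma \ref{lem:ward}. This proves the claim. Hence $sH(A^-)\leq H(A')$, and the lemma follows from \eqref{eq:move}.
\end{proof}

\subsection{From Local Solutions to $k$ Centers}
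\label{sec:exact}

We now prove Theorem \ref{thr:main}. Let
$$\eta=\eps^z/N,\qquad R=\lceil1/(\eps^2\eta)\rceil,\qquad r=(R+1)N.$$
This $r$ satisfies the bound in the theorem. Call a set $A$ \emph{cheap} for the cell $Q$ if $\hc_Q(A)\leq\eps\,\OPT$, and \emph{expensive} otherwise.

\paragraph{Making expensive outcomes rare.} We build an assignment $\omega$, starting from the empty one. Suppose that fewer than $R$ cells have been revealed, and that for some unrevealed cell $Q$ the set $S_Q$ is expensive with probability more than $\eta$ given $\omega$. Then we \emph{reveal} $Q$: we sample $\sigma$ on $W_Q$ conditionally on $\omega$, and add the result to $\omega$. We repeat this as long as possible.

Let $\Phi=\sum_Q\E[\hc_Q(S_Q)\mid\omega]$ for the final $\omega$. Each term involves at most $r$ demands. By consistency of the marginals and Lemma \ref{lem:local}, the mean of $\Phi$ is at most $L+O(\eps)\OPT\leq2\OPT$. Each step reveals a cell of expected cost at least $\eta\eps\,\OPT$, and the revealed costs sum to at most $\Phi$. So the expected number of steps is at most $2/(\eta\eps)$, and $R$ steps are made with probability at most $2\eps$. We can thus fix an outcome $\omega$ with fewer than $R$ steps and
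$$\Phi\leq\frac{L+O(\eps)\OPT}{1-2\eps}\leq L+O(\eps)\OPT.$$
From now on all probabilities are conditioned on $\omega$. In a revealed cell, $S_Q$ is deterministic. In every other cell it is expensive with probability at most $\eta$. By \eqref{eq:count} we still have $\sum_Q\E|S_Q|\leq k$.

\paragraph{Replacing expensive outcomes.} A revealed cell gets the single option $S_Q$. An unrevealed cell gets as options the cheap values $A$ of $S_Q$, and the sets $A^-$ for the nonempty ones. We count the size of $A^-$ as $|A|-1$. We claim that the resulting knapsack LP has value at most $(1+O(\eps))\Phi$.

It suffices to consider an unrevealed cell $Q$ in which $S_Q$ is expensive with probability $\pi\in(0,\eta]$. Draw $A$ from $S_Q$ conditioned on being cheap, and independently draw $A'$ from $S_Q$ conditioned on being expensive. Let $s=\max\{0,|A|-|A'|\}$, so that $\pi s\leq\eta N\leq1$. Choose $A^-$ with probability $\pi s$, and $A$ otherwise. The expected size is
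$$\E|A|-\pi\,\E[s]\leq(1-\pi)\,\E|A|+\pi\,\E|A'|=\E|S_Q|.$$
By Lemma \ref{lem:minus} and $\eta N\kappa=O(\eps)$, the expected cost is at most
$$
(1+O(\eta N\kappa))\,\E[\hc_Q(A)]+(1+O(\eps))\,\pi\,\E[\hc_Q(A')]\leq(1+O(\eps))\,\E[\hc_Q(S_Q)].
$$
This proves the claim.

\paragraph{Rounding the last cell.} Take a basic optimal solution to the knapsack LP, and suppose that some cell uses two options. The other cells leave it an integer budget $k_0$. Let $X$ be the smaller of its two options, so that $X$ has size at most $k_0$.
\begin{itemize}
\item If $X$ has size $k_0$, then both options do, and we take the one of lower cost.
\item If $X$ has size less than $k_0$ and is cheap, we take $X$.
\item Otherwise $X=A^-$ for a cheap set $A$ with $|A|\leq k_0$, and we take $A$.
\end{itemize}
In each case we respect the budget and add at most $\eps\,\OPT$ to the cost. The union $S$ of the chosen options has $|S|\leq k$ and $\hc_\cD(S)\leq L+O(\eps)\OPT$. Lemma \ref{lem:cap} gives \eqref{eq:goal}, and Theorem \ref{thr:main} follows.

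\section{Lower Bounds on the Integrality Gap}
\label{sec:lb}

\subsection{Smaller Exponents and Prescribed Centers}

To prove Theorem \ref{thr:plane}, we take many copies of a configuration that violates the conclusion of Lemma \ref{lem:ward}. As in the lower bound for Knapsack \cite{KMN11}, conditioning on a few copies leaves the others free.

The demands are the vertices of $h$ regular $s$-gons of side $1$, placed far apart. Let $k=sh-1$, and let $\cF_0$ consist of the vertices and the centers of the polygons. Independently for each polygon, with probability $q=\frac1{(s-1)(h-r)}$, open its center and assign all its vertices to it. Otherwise open its vertices and assign each one to itself. All other variables are $0$. Let $\pE$ be the expectation under this distribution.

Every outcome satisfies all constraints except possibly $\sum_iy_i\leq k$. A product $J$ of at most $r$ factors depends on at most $r$ polygons. Whatever happens in those, the other polygons save at least $(h-r)q(s-1)=1$ center in expectation. So $\pE[J(k-\sum_iy_i)]\geq0$, and $\pE$ is feasible for $r$ rounds. If $\varrho$ is the circumradius of the polygon, then
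$$\Big(1-\frac rh\Big)\SA_r\leq\Big(1-\frac rh\Big)hqs\varrho^z=\frac{s\varrho^z}{s-1}.$$
On the other hand, in any solution with $k$ centers, two demands share a center.

For (a), take triangles, so that $\varrho=1/\sqrt3$ and the bound above is $3^{1-z/2}/2$. Two demands that share a center pay at least $2\cdot2^{-z}$. The ratio of these two quantities is $(2/\sqrt3)^{2-z}$.

For (b), take squares and $\cF=\cF_0$, so that the bound above is $2/3$. If the shared center is a vertex, one of the two demands pays at least $1$. If it is the center of a square, each of them pays at least $1/2$. The ratio is $3/2$. This proves Theorem \ref{thr:plane}.

\subsection{Dependence on the Dimension}

For Theorem \ref{thr:dim} we represent triples by their characteristic vectors, as in the hardness reductions of \cite{CKL22}. We use the following result of Grigoriev \cite{G01} and Schoenebeck \cite{S08}. For every constant $\Lambda$ there is $\alpha>0$ such that, with probability $1-o(1)$, a random 3-CNF formula with $t$ variables and $\Lambda t$ clauses has the following property. Each set of at most $\alpha t$ variables has a distribution over truth assignments that satisfy all clauses inside the set, and these distributions have consistent marginals.

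Let $\beta=10^{-3}$ and $\Lambda=\beta^{-3}$. A fixed set of $t$ literals meets a random clause with probability $7/8+o(1)$. By Hoeffding's inequality and a union bound over at most $4^t$ sets, with probability $1-o(1)$ every set of $t$ literals meets at most $(7/8+2\beta)\Lambda t$ clauses. The expected number of pairs of clauses that share two literals is bounded independently of $t$, and we delete all such clauses. We obtain a formula with $n=(1-o(1))\Lambda t$ clauses that has both properties above, and in which any two literals occur together in at most one clause.

Identify the literals with the standard basis vectors of $\mathbb{R}^{2t}$, and let $\cF_0$ be this basis. Each clause gives a demand, namely the sum of its three literals. Let $k=t$.

Given a truth assignment, open the true literals and assign each clause to its first true literal. Each LP variable is then a function of at most three Boolean variables, so the local distributions define $\pE$ as long as $3(r+1)\leq\alpha t$. The constraints that concern a single demand hold because its clause is satisfied. The bound on the number of centers holds because exactly one of any two opposite literals is open. Each demand pays $2$, so $\SA_r\leq2n$.

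Now consider a cluster $C$ of an integral solution. Let $n_l$ be the number of its clauses that contain the literal $l$. The cost of $C$ is at least $3|C|-\sum_ln_l^2/|C|$. The literals with $n_l\leq\beta|C|$ contribute at most $3\beta|C|$ to the subtracted sum. There are at most $3/\beta$ other literals, and any two of them share at most one clause, so their values $n_l$ sum to at most $|C|+5/\beta^2$. They therefore contribute at most $\max_ln_l+5/\beta^2$. Over all clusters, the terms $\max_ln_l$ add up to at most the number of clauses met by some $t$ literals. Hence every solution costs at least
$$
3n-3\beta n-\Big(\frac78+2\beta\Big)\Lambda t-\frac{5t}{\beta^2}=\Big(\frac{17}8-10\beta-o(1)\Big)n,
$$
which exceeds $1.057\cdot2n$ for large $t$.

Finally, map $\cD\cup\cF_0$ to dimension $O(\log t)$ while preserving all squared distances within a factor $1\pm10^{-3}$ \cite{JL84}. The optimal cost of a cluster is a nonnegative combination of squared distances between its demands, so the ratio stays above $1.05$. Given $\ell$, we can thus take $t=2^{\Omega(\ell)}$. This proves Theorem \ref{thr:dim}.

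\begin{thebibliography}{99}\small

\bibitem{ANSW20} S.~Ahmadian, A.~Norouzi-Fard, O.~Svensson, and J.~Ward. Better guarantees for $k$-means and Euclidean $k$-median by primal-dual algorithms. \emph{SIAM J. Comput.}, 49(4), 2020.

\bibitem{ACC26} A.~Anand, M.~Charikar, V.~Cohen-Addad, R.~Gao, F.~Grandoni, E.~Lee, A.~Sharma, and E.~van Wijland. Spectral dual fitting for $k$-means. arXiv:2607.14654, 2026.

\bibitem{BGH26} J.~Byrka, Y.~Guo, Y.~Hu, S.~Li, C.~Wan, and Z.~Wang. $k$-Clustering via iterative randomized rounding. arXiv:2604.06046, 2026.

\bibitem{CKR04} G.~C\u{a}linescu, H.~Karloff, and Y.~Rabani. Approximation algorithms for the 0-extension problem. \emph{SIAM J. Comput.}, 34(2), 2004.

\bibitem{CEMN22} V.~Cohen-Addad, H.~Esfandiari, V.~Mirrokni, and S.~Narayanan. Improved approximations for Euclidean $k$-means and $k$-median, via nested quasi-independent sets. In \emph{STOC}, 2022.

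\bibitem{CFS21} V.~Cohen-Addad, A.~E. Feldmann, and D.~Saulpic. Near-linear time approximation schemes for clustering in doubling metrics. \emph{J. ACM}, 68(6), 2021.

\bibitem{CKL22} V.~Cohen-Addad, Karthik C.~S., and E.~Lee. Johnson Coverage Hypothesis: Inapproximability of $k$-means and $k$-median in $\ell_p$-metrics. In \emph{SODA}, 2022.

\bibitem{CKSS26} V.~Cohen-Addad, Karthik C.~S., D.~Saulpic, and C.~Schwiegelshohn. Almost-optimal upper and lower bounds for clustering in low dimensional Euclidean spaces. arXiv:2603.09846, 2026.

\bibitem{CKM19} V.~Cohen-Addad, P.~N. Klein, and C.~Mathieu. Local search yields approximation schemes for $k$-means and $k$-median in Euclidean and minor-free metrics. \emph{SIAM J. Comput.}, 48(2), 2019.

\bibitem{DKKR03} W.~Fernandez de la Vega, M.~Karpinski, C.~Kenyon, and Y.~Rabani. Approximation schemes for clustering problems. In \emph{STOC}, 2003.

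\bibitem{FRS19} Z.~Friggstad, M.~Rezapour, and M.~R. Salavatipour. Local search yields a PTAS for $k$-means in doubling metrics. \emph{SIAM J. Comput.}, 48(2), 2019.

\bibitem{GORSV22} F.~Grandoni, R.~Ostrovsky, Y.~Rabani, L.~J. Schulman, and R.~Venkat. A refined approximation for Euclidean $k$-means. \emph{Inf. Process. Lett.}, 176, 2022. arXiv:2107.07358.

\bibitem{G01} D.~Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. \emph{Theor. Comput. Sci.}, 259, 2001.

\bibitem{GKL03} A.~Gupta, R.~Krauthgamer, and J.~R. Lee. Bounded geometries, fractals, and low-distortion embeddings. In \emph{FOCS}, 2003.

\bibitem{JV01} K.~Jain and V.~V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. \emph{J. ACM}, 48(2), 2001.

\bibitem{JL84} W.~B. Johnson and J.~Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.}, 26, 1984.

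\bibitem{KMN11} A.~R. Karlin, C.~Mathieu, and C.~T. Nguyen. Integrality gaps of linear and semi-definite programming relaxations for knapsack. In \emph{IPCO}, 2011.

\bibitem{MM09} A.~Magen and M.~Moharrami. Robust algorithms for max independent set on minor-free graphs based on the Sherali--Adams hierarchy. In \emph{APPROX-RANDOM}, 2009.

\bibitem{MP03} R.~R. Mettu and C.~G. Plaxton. The online median problem. \emph{SIAM J. Comput.}, 32(3), 2003.

\bibitem{S08} G.~Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. In \emph{FOCS}, 2008.

\bibitem{SA90} H.~D. Sherali and W.~P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. \emph{SIAM J. Discrete Math.}, 3(3), 1990.

\end{thebibliography}

\end{document}
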